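# Discrete-Time Distributed Unknown Input Observers on Reconfigurable Networks: Worst-Case Order and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete-time distributed unknown input observer (DUIO) of Zhao, Yang, Parisini and Chen runs a small, locally designed filter at each node. The same filters serve every group of nodes that satisfies a joint geometric condition. We determine the cost of relaxing this condition to the existence of a centralized observer for the group, when the connected groups may change arbitrarily.

For every controllable plant with $n$ states and $1\le m<n$ independent unknown inputs, the worst-case order per node over networks of $N\ge m$ scalar sensors is exactly $(n-m)\binom{N-1}{m-1}$. The lower bound holds on an open set of sensors. It covers nonlinear time-varying observers with continuous updates and unlimited communication inside each group.

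Approximate reconstruction is cheaper. If the plant has no uncontrollable mode on the unit circle, one sensor-independent filter of order $k(n-m)$ per scalar output gives relative error $O\big(\sqrt k\,(\frac{\kappa-1}{\kappa+1})^k\big)$, where $\kappa$ is the condition number of the group. For $m\ge2$ and even $n-m$, the base of this exponential is optimal in the worst case.

## I. Introduction

Sensor networks lose links and gain or lose members. A group of nodes should be able to recover the plant state as soon as it becomes connected. We study how much each node must remember for this to be possible. The plant is

$$x(t+1)=Ax(t)+Bu(t),\qquad y_i(t)=C_ix(t),\qquad i\in\mathbf N=\{1,\dots,N\},\tag{1}$$

where $x\in\mathbb R^n$, the input $u\in\mathbb R^m$ is unknown, and node $i$ reads $y_i\in\mathbb R^{p_i}$. A nonempty set $S\subseteq\mathbf N$ is a *coalition*, and $C_S$ stacks its output matrices.

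In the design of Zhao et al. [1], node $i$ computes a conditioned invariant subspace $\mathscr W_{g,i}^*\supseteq\operatorname{Im}B$ and estimates $x$ modulo this subspace. Consensus then fuses the partial estimates. On bounded trajectories the asymptotic error vanishes as the number of consensus rounds grows, provided that

$$\bigcap_{i\in S}\big(\mathscr W_{g,i}^*\cap\operatorname{Ker}C_i\big)=0.\tag{2}$$

This is stated in [1] for $S=\mathbf N$. However, each filter is designed from local data and never reads a message. The same filters, of order at most $n-m$, therefore serve every coalition satisfying (2). Only the static fusion gains change.

The natural limit for relaxing (2) is the classical existence condition for a centralized unknown input observer [2], [3]:

$$\operatorname{rank}C_SB=m,\qquad \operatorname{rank}\begin{bmatrix}zI-A&-B\\ C_S&0\end{bmatrix}=n+m\quad\text{for all }|z|\ge1.\tag{3}$$

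We call a coalition satisfying (3) *admissible*. *How large must the local observers be if they are to serve all admissible coalitions?*

### A. Brief Survey of Related Works

The DUIOs of [4], [5] impose a rank condition that makes each node left-invertible. This requirement is removed in [1], which lists reconfigurable networks as future work. The subsequent design [6] replaces consensus by distributed optimization, but keeps the local filters and condition (2). The continuous-time counterpart of (2) is relaxed in [7] for inputs generated by feedback.

For one fixed coalition, a centralized linear estimator splits into local filters by superposition. This idea underlies exact fusion of Kalman estimates [8], [9], [10], and it makes the local filters depend on the other sensors. Without unknown inputs, locally designed observers suffice [11], and one partial observer per sensor can replace a combinatorial bank of observers [12]. With unknown inputs, such banks are used in secure estimation [13]. We know of no earlier proof that their size is necessary for reconfiguration.

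Our proofs borrow four ideas:

- the splitting of zeros into good and bad ones, as in [1], [14];
- the use of the Borsuk–Ulam theorem against continuous encoders [15];
- Chebyshev approximation of an inverse operator [16];
- function spaces built from Blaschke products [17], [18].

### B. Main Contributions and Paper Organization

1. For every controllable plant and $N\ge m$ scalar sensors, we find the worst-case local order for exact reconstruction. It equals $(n-m)\binom{N-1}{m-1}$ (Theorems 1 and 2).
2. For such plants, exact plug-and-play operation with arbitrary scalar sensors extends from (2) to (3) if and only if $m=1$ (Corollary 1).
3. For plants without uncontrollable modes on the unit circle, we construct a plug-and-play filter whose error decays exponentially in its order. Its rate is optimal in the worst case when $m\ge2$ and $n-m$ is even (Theorems 3 and 4).

Section II defines the problem, and Section III develops the tools. Section IV proves the main results. Section V gives examples, and Section VI concludes.

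## II. Preliminaries and Problem Formulation

### A. Notations

Vector norms are Euclidean, and $\operatorname{col}$ denotes vertical stacking. The symbol $q$ denotes both a complex variable and the unit delay, acting on signals extended by zero to $t<0$. A polynomial is *stable* if it has no zero in $|q|\le1$. A rational transfer matrix is *stable* if it has no pole there. Its Taylor coefficients are written $U_0,U_1,\dots$. A *channel* is a row $c_j$ of $C=C_{\mathbf N}$.

### B. Problem Setup

The following assumption holds throughout.

**Assumption 1.** $\operatorname{rank}B=m$ and $1\le m<n$. We write $r=n-m$.

A *schedule* is a sequence $\pi(t)$ of partitions of $\mathbf N$. Its blocks are the connected components of the communication graph at time $t$.

**Definition 1.** A *reconfigurable DUIO* gives node $i$ a state $z_i\in\mathbb R^{\nu_i}$ with a fixed initial value. Each block $S\in\pi(t)$ computes

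$$z_S(t+1)=\mathsf f_{S,t}(z_S(t),y_S(t)),\qquad \hat x_S(t)=\mathsf h_{S,t}(z_S(t),y_S(t)).$$

The updates $\mathsf f_{\{i\},t}$ of isolated nodes are continuous. All other maps are arbitrary.

All maps may depend on the whole model $(A,B,C)$, and communication within a block is unlimited. The error on $S$ is

$$\varepsilon_S=\sup\ \limsup_{t\to\infty,\ S\in\pi(t)}\|x(t)-\hat x_S(t)\|.$$

The supremum is over trajectories with $\sup_t\|x(t)\|\le1$ and schedules in which $S$ occurs infinitely often. The observer is *exact on $S$* if $\varepsilon_S=0$.

Our lower bounds cover all of Definition 1. Our constructions are *filter designs*: each node runs a stable linear time-invariant filter of its own output, and

$$\hat x_S=\sum_{i\in S}(E_{S,i}z_i+F_{S,i}y_i).$$

This is the architecture of [1], whose consensus iteration can evaluate the sum.

**Remark 1.** In [1], node $i$ may know $l_i$ components of $u$. Appending $u(t-1)$ to the state turns these into outputs. Our constructions then apply with $r=n$, and node $i$ spends $l_i$ further states on storing its last input. The convention $p_i\ge m-l_i$ of [1] can be met in our lower bounds by padding $C_i$ with zero rows.

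## III. Polynomial Approach Based on Zero Splitting

### A. Basic Elements

Choose $P\in\mathbb R^{r\times n}$ with $\operatorname{Ker}P=\operatorname{Im}B$. A sequence $x$ is a trajectory exactly when $Px(t+1)=PAx(t)$ for all $t\ge0$. Define

$$R(q)=P-qPA,\qquad R_S(q)=\operatorname{col}(R(q),C_S).$$

Then $S$ is admissible if and only if $R_S(q)$ has full column rank for $|q|\le1$. Indeed, $q=0$ gives the first condition in (3), and $q=1/z$ gives the second.

**Lemma 1.**

(a) Let $D$ be a stable polynomial of degree at most $\nu$, and let $y$ be a scalar signal. There is a stable filter of order $\nu$ such that every signal $(\omega/D)y$, with $\omega$ a polynomial of degree at most $\nu$, is a linear function of the filter state and the current value of $y$.

(b) Suppose that $U,H,\Phi$ are stable and $UR+HC_S+\Phi=I$. Then every trajectory satisfies
$$x(t)-(Hy_S)(t)=U_tPx(0)+(\Phi x)(t).$$

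*Proof.* For (a), put $\zeta=y/D$ and store $\zeta(t-1),\dots,\zeta(t-\nu)$. These values and $y(t)$ determine $\zeta(t)$ linearly. For (b), note that $Rx$ equals $Px(0)$ at time zero and vanishes afterwards. ∎

### B. Zero Splitting

For a set $T$ of $m$ channels, let $R_T=\operatorname{col}(R,C_T)$ and $\Delta_T=\det R_T$. Then $\deg\Delta_T\le r$. If $\Delta_T\not\equiv0$, write $\Delta_T=g_Tb_T$ with real factors, where $g_T$ is stable and all zeros of $b_T$ lie in $|q|\le1$. If $\Delta_T\equiv0$, put $g_T=1$.

The next lemma shows that only $m$ channels of a coalition need infinite impulse responses.

**Lemma 2.** Let $S$ be admissible, and let $T$ consist of $m$ of its channels, with $\Delta_T\not\equiv0$. There are stable $U,H$ with $UR+HC_S=I$ such that the column $H^j$ belonging to channel $j$ has the following form.

- If $j\in T$, then $g_TH^j$ is a polynomial of degree at most $r$.
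- If $j\notin T$, then $H^j$ is a polynomial of degree at most $r-\deg g_T$.

*Proof.* Write $g=g_T$ and $b=b_T$. By admissibility, $b$ and the $n\times n$ minors of $R_S$ have no common zero. By the adjugate formula, each minor times $I$ is a left polynomial multiple of $R_S$. Bézout's identity therefore gives polynomial matrices $Y,M$ with
$$YR_S+bM=I.$$
After dividing $Y$ by $b$ and adjusting $M$, we may assume $\deg Y<\deg b$. In particular, $Y=0$ if $b$ is constant.

Let $\tilde Y$ collect the columns of $Y$ that multiply the rows of $R_T$, and let $Y^j$, $j\notin T$, be the others. Put
$$J=I-\sum_{j\notin T}Y^jc_j=\tilde YR_T+bM.$$
Set $H^j=Y^j$ for $j\notin T$. These columns have the required degree. Define $U$ and the remaining columns $\tilde H$ by $[U\ \tilde H]=JR_T^{-1}$. Then $UR+HC_S=I$, and
$$g\,[U\ \tilde H]=g\tilde Y+M\operatorname{adj}R_T=\frac{J\operatorname{adj}R_T}{b}.$$
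The middle expression is a polynomial, so $U$ and $\tilde H$ are stable. The last expression has degree at most $r$, because $\deg J\le\deg b$ and $\deg\operatorname{adj}R_T\le r$. ∎

### C. Indistinguishable Trajectories

Both lower bounds exploit the fact that an isolated node does not know which coalition it will join.

**Lemma 3.** Let $(A,B)$ be controllable. There is $c_0>0$, depending only on $(A,B)$, with the following property.

Consider a reconfigurable DUIO, a family $\mathcal F$ of coalitions containing node $i$, and a real Euclidean space $\mathscr V$ with $\dim\mathscr V>\nu_i$. For $S\in\mathcal F$ and $\theta\in\mathscr V$, let $x^{S,\theta}$ be a trajectory on $\{0,\dots,L\}$ that starts at zero and is linear in $\theta$. Suppose that:

1. the outputs of the nodes in $S\setminus\{i\}$ vanish;
2. the output of node $i$ is independent of $S$ and vanishes at time $L$;
3. whenever $\|\theta\|=1$, we have $\max_{S,t}\|x^{S,\theta}(t)\|\le M$ and $\max_S\|x^{S,\theta}(L)\|\ge\delta$.

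Then $\max_{S\in\mathcal F}\varepsilon_S\ge c_0\delta/M$.

*Proof.* Choose $c_0\le1$ so that every state of norm at most $c_0$ can be steered to zero in $n$ steps within the unit ball. Scale all the given trajectories by $c_0/M$. We build one trajectory and one schedule in stages, each starting with $x=0$.

In a stage, first isolate all nodes for $L$ samples. By condition 2, the resulting state of node $i$ is a continuous function of $\theta$ that does not depend on $S$. The Borsuk–Ulam theorem states that a continuous map from the unit sphere of $\mathscr V$ to a Euclidean space of smaller dimension identifies two antipodal points. Let $\pm\theta$ be such a pair. Choose $S$ whose scaled terminal state has norm at least $c_0\delta/M$.

Make $S$ a block at time $L$ of the stage. By conditions 1 and 2, the trajectories $\pm x^{S,\theta}$ produce the same $z_S$ and $y_S$, and hence the same estimate. One of them has error at least $c_0\delta/M$. Follow that one, steer the plant to zero with the whole network connected, and start the next stage.

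The resulting trajectory stays in the unit ball, and some $S\in\mathcal F$ is chosen infinitely often. ∎

## IV. Order of Distributed Unknown Input Observers

### A. Exact Reconstruction

**Theorem 1.** Let $p=\sum_ip_i\ge m$. There is a filter design with
$$\nu_i=p_i\,(n-m)\binom{p-1}{m-1}$$
such that $\hat x_S-x\to0$ exponentially for every admissible $S$ and every trajectory, bounded or not.

*Proof.* Put $\ell=\binom{p-1}{m-1}$. Give channel $j$ the filter of Lemma 1(a) with order $\ell r$ and denominator
$$D_j=\prod_{T\ni j,\ |T|=m}g_T.$$

Fix an admissible $S$. Since $R_S(0)$ has full column rank, some $m$ channels of $S$ complete the rows of $P$ to a basis. Thus $S$ contains a set $T$ with $\Delta_T\not\equiv0$. Among such sets choose one maximizing $\deg g_T$, and take $H$ from Lemma 2.

If $j\in T$, then $D_jH^j$ is a polynomial of degree at most $r+(\ell-1)r=\ell r$.

If $j$ is a channel of $S$ outside $T$, exchange it with an element of $T$. This gives a set $T'\ni j$ of channels of $S$, and $\deg g_{T'}\le\deg g_T$. Hence $\deg D_j\le\deg g_T+(\ell-1)r$, and again $\deg(D_jH^j)\le\ell r$.

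By Lemma 1(a), $Hy_S$ is a static linear function of the filter states and outputs in $S$. By Lemma 1(b), its error is $U_tPx(0)$, which decays exponentially. ∎

For scalar sensors, the order in Theorem 1 is
$$\nu^*=(n-m)\binom{N-1}{m-1}.$$
We now show that not even one of these states can be saved in general. For the rest of this subsection, unless stated otherwise, all $p_i=1$ and nodes are identified with channels.

If $|T|=m$ and $C_TB$ is invertible, define $[Z_T\ G_T]=PA\,R_T(0)^{-1}$, where $Z_T$ is $r\times r$. Write $G_{T,i}$ for the column of $G_T$ belonging to node $i$. The trajectories of (1) are exactly the sequences

$$x=R_T(0)^{-1}\operatorname{col}(\xi,y_T),\qquad \xi(t+1)=Z_T\xi(t)+G_Ty_T(t),\tag{4}$$

with $y_T$ arbitrary. Moreover, $\Delta_T(q)=\Delta_T(0)\det(I-qZ_T)$. Thus $T$ is admissible if and only if $Z_T$ is Schur.

Call $C\in\mathbb R^{N\times n}$ *regular* if the following hold for all sets $T,T'$ of $m$ nodes:

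- (R1) $C_TB$ is invertible.
- (R2) $(Z_T,G_{T,i})$ is controllable for every $i\in T$.
- (R3) $Z_T$ and $Z_{T'}$ have disjoint spectra if $T\ne T'$.

Let $\mathcal U$ be the set of $C$ for which every coalition of $m$ nodes is admissible.

**Lemma 4.** Let $(A,B)$ be controllable and $N\ge m$. The regular matrices form an open set of full measure. The set $\mathcal U$ is open and nonempty, and any $m$ rows forming an admissible coalition extend to a matrix in $\mathcal U$.

*Proof.* Choose coordinates with $P=[I\ 0]$. Write $PA=[A_0\ G]$ and $C=[C'\ C'']$ accordingly. The pair $(A_0,G)$ is controllable by the Hautus test, and
$$G_T=G(C_T'')^{-1},\qquad Z_T=A_0-G_TC_T'.$$
Each instance of (R1)–(R3) asks that a rational function of $C$ be nonzero. There are finitely many instances, so it suffices to satisfy each one separately. This is immediate for (R1).

For (R2), note that $G\ne0$, so some invertible $C_T''$ gives $G_{T,i}\ne0$. Heymann's lemma [14, Ch. 2] states that, if $(A_0,G)$ is controllable and $0\ne v\in\operatorname{Im}G$, then $(A_0-GK,v)$ is controllable for some $K$. Apply it to $v=G_{T,i}$ and take $C_T'=C_T''K$.

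For (R3), start from a matrix satisfying (R1) and (R2), and take $j\in T'\setminus T$. Changing row $j$ of $C'$ leaves $Z_T$ fixed. It acts on $Z_{T'}$ as state feedback through $G_{T',j}$, so pole placement separates the two spectra.

The set $\mathcal U$ is open because invertibility and Schur stability are open conditions. The rows $[K\ I]$ are admissible whenever $A_0-GK$ is Schur. Finally, given any $m$ admissible rows $C_0$, take $C=VC_0$, where $V\in\mathbb R^{N\times m}$ has top block $I$ and no vanishing $m\times m$ minor. Every $C_T$ then has the row space of $C_0$, so $C\in\mathcal U$. ∎

**Theorem 2.** Let $(A,B)$ be controllable, let there be $N\ge m$ scalar sensors, and let $C\in\mathcal U$ be regular. Such matrices $C$ form a nonempty open set. There is $\delta_0>0$, depending only on $(A,B,C)$, with the following property. If a reconfigurable DUIO has $\nu_i<\nu^*$ at some node $i$, then $\varepsilon_T\ge\delta_0$ for some admissible coalition $T\ni i$ of $m$ nodes.

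*Proof.* The assertion about the set of matrices follows from Lemma 4. Let $\mathcal F$ consist of all sets of $m$ nodes containing $i$, and put
$$\mathbf Z=\operatorname{diag}_{T\in\mathcal F}(Z_T),\qquad \mathbf g=\operatorname{col}_{T\in\mathcal F}(G_{T,i}).$$
This single-input pair has dimension $\nu^*$. It is controllable by (R2), (R3) and the Hautus test. Since $\nu_i<\nu^*$, the vectors $\mathbf g,\mathbf Z\mathbf g,\dots,\mathbf Z^{\nu_i}\mathbf g$ are independent.

Take $L=\nu_i+2$ and $\theta\in\mathbb R^{L-1}$. Define $x^{T,\theta}$ by (4) with $\xi(0)=0$ and $y_i(t)=\theta_t$ for $1\le t\le L-1$, all other entries of $y_T$ being zero. Conditions 1 and 2 of Lemma 3 hold. Furthermore,
$$\operatorname{col}_{T\in\mathcal F}\big(Px^{T,\theta}(L)\big)=\sum_{t=1}^{L-1}\mathbf Z^{L-1-t}\mathbf g\,\theta_t$$
is injective in $\theta$. By compactness of the unit sphere, condition 3 holds with some $\delta>0$ and $M<\infty$.

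Lemma 3 now gives a positive bound that depends only on the model, $i$ and $\nu_i$. Take the minimum over the finitely many pairs $(i,\nu_i)$ with $\nu_i<\nu^*$. ∎

**Remark 2.** No number of consensus rounds reduces the floor $\delta_0$. The proof uses outages of only $\nu_i+2$ samples, separated by periods of full connectivity. If the local filters ignore messages, as in [1], [6], outages play no role. The bound then holds even when the coalition is permanently connected.

**Remark 3.** Continuity prevents a node from packing many real numbers into one. It can be dropped for a node with $b$ bits of memory. Take $L=\nu^*+1$ and a grid in $[0,1]^{\nu^*}$ with more than $2^b$ points and spacing at least $2^{-b/\nu^*}$. Two grid points leave the same memory content. Using them in place of $\pm\theta$ gives $\max_T\varepsilon_T\ge c\,2^{-b/\nu^*}$, with $c>0$ depending only on the model.

**Corollary 1 (Existence of a plug-and-play design).** Let $(A,B)$ be controllable. Consider rules that assign to each scalar sensor $c_i$ a finite-order filter depending only on $(A,B,c_i)$. A rule allowing exact reconstruction by every admissible coalition of every network exists if and only if $m=1$. In that case order $n-1$ suffices. If $m\ge2$, then for almost every $c_1$ no finite order at node 1 suffices for all networks.

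*Proof.* *(Sufficiency)* For $m=1$, the filter of Theorem 1 has order $n-1$ and denominator $g_{\{i\}}$, which depends only on $(A,B,c_i)$.

*(Necessity)* By Lemma 4 and Fubini's theorem, almost every $c_1$ has the following property: for every $N\ge m$, almost every completion by rows $c_2,\dots,c_N$ is regular. Fix such a $c_1$ and a regular completion with $m\ge2$ rows.

By (R2) and pole placement, changing the second row makes these $m$ rows admissible. Extend them to a matrix in $\mathcal U$ with $N$ rows, and perturb rows $2,\dots,N$ to make it regular. By Theorem 2, exactness requires $\nu_1\ge r\binom{N-1}{m-1}$. This is unbounded in $N$. ∎

**Remark 4.** The obstruction appears only after left-invertibility is dropped, as it is in [1]. Suppose that the nodes have vector outputs and are all left-invertible. Node $i$ then owns $m$ channels $T_i$ with $\Delta_{T_i}\not\equiv0$. Give these channels the denominator $g_{T_i}$ and its other channels the denominator $1$, all with order $r$. For an admissible $S$, apply Lemma 2 to the set $T_i$, $i\in S$, with largest $\deg g_{T_i}$. The degree count of Theorem 1, with $\ell=1$, shows that these locally designed filters are exact.

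### B. Approximate Reconstruction

We next allow a small error and obtain an order that does not depend on the number of coalitions.

**Assumption 2.** The pair $(A,B)$ has no uncontrollable eigenvalue on the unit circle.

Let $\mathscr H$ be the Hilbert space of real square-summable sequences, identified with power series $f(q)=\sum_{j\ge0}f_jq^j$. Reading $f_j$ as $x(t-j)$, the finite-energy pasts of the plant form the closed subspace
$$\mathscr B=\{f\in\mathscr H^n:\ Pf_j=PAf_{j+1}\text{ for all }j\ge0\}.$$
Let $\Pi$ be the orthogonal projection onto $\mathscr B$. Let $\gamma_-$ and $\gamma_+$ be the infimum and supremum of $\|C_Sf\|$ over the unit sphere of $\mathscr B$. Define the *condition number* of $S$ and the associated rate by
$$\kappa_S=\frac{\gamma_+}{\gamma_-},\qquad \rho(\kappa)=\frac{\kappa-1}{\kappa+1}.$$

A stable matrix $K$ acts on pasts by $(K(\sigma)f)_j=\sum_lK_lf_{j+l}$, where $\sigma$ is the left shift. This action respects products and has norm at most $\|K\|_\infty=\max_{|q|=1}\|K(q)\|$. If $UR+HC_S=I$ with $U,H$ stable, then $f=H(\sigma)C_Sf$ on $\mathscr B$. Hence
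$$\kappa_S\le\|C_S\|\,\|H\|_\infty.$$
By Lemma 2, $\kappa_S$ is finite for every admissible $S$. It is at most the normalized noise gain of the centralized observer $H$.

For a stable polynomial $\beta$ of degree at most $r$, define the nested spaces

$$\mathscr M_k=\{\omega/\beta^k:\ \omega\text{ a real polynomial},\ \deg\omega\le kr\}\subset\mathscr H.\tag{5}$$

**Lemma 5.** Under Assumption 2, there are a polynomial $\beta$ as above and a constant $c$, both depending only on $(A,B)$, such that:

(a) $\Pi\mathscr M_k^n\subseteq\mathscr M_{k+1}^n$ for $k\ge0$;

(b) $\sum_j\|f_j\|\le c\sqrt k\,\|f\|$ for $f\in\mathscr M_k^n$ and $k\ge1$.

*Proof.* (a) By Assumption 2, $R(q)$ has full row rank on the unit circle. Hence $R^\top\mathscr H^r$ is closed. Its orthogonal complement is $\mathscr B$, so $\mathscr B^\perp=R^\top\mathscr H^r$.

Put $\Omega(q)=(qP-PA)R(q)^\top$, an $r\times r$ matrix of degree at most two. On the unit circle, $\Omega(q)=q\,\overline{R(q)}R(q)^\top$, so $q^{-r}\det\Omega(q)>0$ there. By the argument principle, $\det\Omega$ has exactly $r$ zeros in the open disk. Write $\det\Omega=\beta_0\beta$, where $\beta_0$ has degree $r$ and carries these zeros. Then $\beta$ is stable and has degree at most $r$.

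Let $f\in\mathscr M_k^n$, and decompose $f=g+R^\top\mu$ with $g=\Pi f$ and $\mu\in\mathscr H^r$. The condition $g\in\mathscr B$ reads $(qP-PA)g=-PAg_0$. Therefore
$$\Omega\mu=(qP-PA)f+PAg_0=\frac{\omega}{\beta^k}$$
for a polynomial vector $\omega$ of degree at most $kr+1$. It follows that
$$\beta^{k+1}\mu=\frac{(\operatorname{adj}\Omega)\,\omega}{\beta_0}.$$
Since $\mu$ is analytic in the open disk, the right side is a polynomial. Its degree is at most $2(r-1)+(kr+1)-r=(k+1)r-1$. Thus $g=f-R^\top\mu\in\mathscr M_{k+1}^n$.

(b) Put $\Theta(q)=q^r\beta(1/q)/\beta(q)$, which has modulus one on the unit circle. Choose $s_0>1$ so that $\beta$ has no zero in $|q|\le s_0$. As $\Theta$ is Lipschitz there, some $a\ge1$ satisfies $|\Theta(q)|\le|q|^a$ for $1\le|q|\le s_0$.

For $f\in\mathscr M_k^n$, the function $f/\Theta^k$ is analytic on $|q|\ge1$, including infinity. Its mean square on the circle of radius $s=s_0^{1/k}$ is therefore at most $\|f\|^2$. Hence
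$$\sum_j\|f_j\|^2s^{2j}\le s_0^{2a}\|f\|^2.$$
The claim follows from the Cauchy–Schwarz inequality and the bound $1-s^{-2}\ge(1-s_0^{-2})/k$. ∎

**Theorem 3.** Under Assumption 2, let $k\ge1$, and let every channel run the filter of order $k(n-m)$ with denominator $\beta^k$. This filter depends only on $(A,B)$ and $k$. In any network, every admissible coalition $S$ has static fusion gains for which
$$\varepsilon_S\le c\sqrt k\left(\frac{\kappa_S-1}{\kappa_S+1}\right)^k,$$
where $c$ depends only on $(A,B)$.

*Proof.* The operator $Q=\Pi C_S^\top C_S$ is self-adjoint on $\mathscr B$, with spectrum in $[\gamma_-^2,\gamma_+^2]$. The scaled Chebyshev polynomial $\phi$ of degree $k$ satisfies $\phi(0)=1$ and $|\phi|\le2\rho(\kappa_S)^k$ on this interval. If the interval is a point, take $\phi(s)=(1-s/\gamma_+^2)^k$ instead. Write $\phi(s)=1-s\psi(s)$.

For $a\in\mathbb R^n=\mathscr M_0^n$, define
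$$h^a=C_S\,\psi(Q)\Pi a,\qquad f^a=\phi(Q)\Pi a.$$
By Lemma 5(a), the entries of $h^a$ lie in $\mathscr M_k$, and those of $f^a$ lie in $\mathscr M_{k+1}$. Moreover, $\Pi(a-C_S^\top h^a)=f^a$. Hence
$$a=R^\top\mu^a+C_S^\top h^a+f^a$$
for a unique $\mu^a\in\mathscr H^r$. This $\mu^a$ is rational because $R^\top$ has full column rank, and so it is stable.

All three terms are linear in $a$. Transposing gives $UR+HC_S+\Phi=I$, where $a^\top\Phi=(f^a)^\top$ and the entries of $H$ lie in $\mathscr M_k$. By Lemma 1(a), the filters supply $\hat x_S=Hy_S$. If $\|a\|=1$ and $\sup_t\|x(t)\|\le1$, Lemma 5(b) gives
$$|a^\top(\Phi x)(t)|\le\sum_j\|f^a_j\|\le2c\sqrt{k+1}\,\rho(\kappa_S)^k.$$
Lemma 1(b) now gives the result, after enlarging $c$. ∎

Thus, for fixed $\kappa>1$, error $\epsilon$ on all admissible coalitions with $\kappa_S\le\kappa$ costs at most

$$(1+o(1))\,\frac{(n-m)\ln(1/\epsilon)}{\ln\frac{\kappa+1}{\kappa-1}}\tag{6}$$

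states per channel as $\epsilon\to0$. The next theorem shows that, for $m\ge2$ and even $n-m$, no smaller leading constant holds for all plants.

**Theorem 4.** Let $m\ge2$, let $r\ge2$ be even, and let $\kappa>1$ and $0<\varrho<\rho(\kappa)$. There are a controllable pair $(A,B)$ with $n=m+r$ and a constant $c>0$ with the following property. For every $k\ge1$ there is a finite network of scalar sensors in which every reconfigurable DUIO with $\nu_1\le k(n-m)$ satisfies
$$\varepsilon_S\ge c\,\varrho^k$$
for some admissible coalition $S$ with $\kappa_S\le\kappa$.

*Proof.* *Step 1: a curve of well-conditioned zeros.* For $0<\alpha<1$, put
$$\beta(q)=1+\alpha q^r,\qquad \Theta(z)=\frac{z^r+\alpha}{1+\alpha z^r}=\prod_{a^r=-\alpha}\vartheta_a(z),\qquad \vartheta_a(z)=\frac{z-a}{1-\bar az}.$$
The set $\Lambda=\{\lambda:|\Theta(\lambda)|=\varrho\}$ is a compact subset of the open unit disk. In this step, limits are taken as $\alpha\to1$ and are uniform over $\lambda\in\Lambda$. We have
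$$\lambda^r+\alpha=\frac{(1-\alpha^2)\,\Theta(\lambda)}{1-\alpha\Theta(\lambda)}\to0.$$
Thus the root $a$ nearest to $\lambda$ satisfies $\lambda-a\to0$. The other roots approach the unit circle and stay away from $\lambda$, so their factors in $\Theta(\lambda)$ tend to one in modulus. Hence $|\vartheta_a(\lambda)|\to\varrho$.

Define the real rational function
$$K_\lambda(q)=\frac{1-|a|^2}{|1-\bar a\lambda|}\cdot\frac{1-\lambda q}{1-aq}\cdot\frac{1-\bar\lambda q}{1-\bar aq}.$$
For $z=1/q$ on the unit circle, direct calculation gives
$$\frac{1-|a|^2}{1-\bar a\lambda}\cdot\frac{z-\lambda}{z-a}=1-\frac{\vartheta_a(\lambda)}{\vartheta_a(z)}.$$
The modulus of this expression lies between $1-\varrho-o(1)$ and $1+\varrho+o(1)$. The same holds with $a,\lambda$ conjugated.

Since $r$ is even, $|\operatorname{Im}a|$ stays bounded away from zero. Each $z$ is at distance at least $|\operatorname{Im}a|$ from $a$ or from $\bar a$, and the corresponding fraction in $K_\lambda$ tends to one.

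Choose $\varrho_1\in(\varrho,\rho(\kappa))$. We can now fix $\alpha$ such that

$$|\lambda|\ge\tfrac12,\qquad 1-\varrho_1\le|K_\lambda(q)|\le1+\varrho_1\qquad(\lambda\in\Lambda,\ |q|=1).\tag{7}$$

The product $D_\lambda=K_\lambda\beta$ is a real stable polynomial of degree $r$. It is divisible by $1-\lambda q$, and the coefficients of the quotient are bounded over $\Lambda$.

*Step 2: the plant and the sensors.* Let $w\in\mathbb R^{m-1}$ and $v,s\in\mathbb R$ obey
$$\operatorname{col}(w,v)(t+1)=u(t),\qquad s(t)=v(t)-\alpha s(t-r).$$
For a small $\eta>0$, take the state
$$x(t)=\operatorname{col}\big(w(t),v(t),\eta s(t-1),\dots,\eta s(t-r)\big).$$
This is an invertible linear function of $w(t),s(t),\dots,s(t-r)$. The input assigns $w$ and $s$ freely, so the plant is controllable.

Node $j\le m-1$ reads $w_j$. A sensor labelled $\lambda\in\Lambda$ reads
$$y_\lambda=D_\lambda(q)s-\eta w_1,$$
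which is a linear function of the current state. Let $S_\lambda=\{1,\dots,m-1,\lambda\}$.

A vector in $\operatorname{Ker}R_{S_\lambda}(q_0)$ satisfies $w=0$, $s(t-j)=q_0^js(t)$ for $j\le r$, and $D_\lambda(q_0)s(t)=0$. It vanishes if $|q_0|\le1$. Thus $S_\lambda$ is admissible.

On $\mathscr B$ we have $s=\beta(\sigma)^{-1}v$ and $y_\lambda=K_\lambda(\sigma)v-\eta w_1$. Both $K_\lambda$ and $1/K_\lambda$ are stable. By (7), every past normalized by $\|(w,v)\|=1$ satisfies

$$1\le\|x\|\le1+\frac{\eta\sqrt r}{1-\alpha},\qquad 1-\varrho_1-\eta\le\|C_{S_\lambda}x\|\le1+\varrho_1+\eta.\tag{8}$$

Since $(1+\varrho_1)/(1-\varrho_1)<\kappa$, we can fix $\eta<1-\varrho_1$ so that $\kappa_{S_\lambda}\le\kappa$ for all $\lambda\in\Lambda$. The plant is now fixed, independently of $k$.

*Step 3: the test signals.* Let $\mathscr V=\mathscr M_k$, defined by (5) with the present $\beta$. Its dimension is $kr+1>\nu_1$.

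For $f=\omega/\beta^k\in\mathscr V$, the function $f/\Theta^k=\omega/(z^r+\alpha)^k$ is analytic on the subset $\{|\Theta|\ge\varrho\}$ of the Riemann sphere. This set contains the unit circle and has boundary $\Lambda$. The maximum principle gives
$$\|f\|\le\max_{|z|=1}|f(z)|\le\varrho^{-k}\max_{\lambda\in\Lambda}|f(\lambda)|.$$
Unit vectors of $\mathscr H$ are equicontinuous on $\Lambda$, and their Taylor tails tend to zero uniformly there. Hence there are a finite set $\Lambda_k\subset\Lambda$ and an integer $L\ge2$ such that

$$\max_{\lambda\in\Lambda_k}\Big|\sum_{j=0}^{L-2}f_j\lambda^j\Big|\ge\frac{\varrho^k}{2}\qquad(f\in\mathscr V,\ \|f\|=1).\tag{9}$$

The network consists of nodes $1,\dots,m-1$ and the sensors labelled by $\Lambda_k$. Given $f$ and $\lambda$, set $w_1(L-1-j)=f_j$ for $0\le j\le L-2$. Set all other values of $w$ to zero, and take $s=\eta D_\lambda^{-1}w_1$. Then $x(0)=0$ and $y_\lambda=0$, so conditions 1 and 2 of Lemma 3 hold.

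Let $\|f\|=1$. The past at time $L$ lies in $\mathscr B$ and has output norm at most one. By (8), $\|x(t)\|\le M$ for $t\le L$, where $M$ is independent of $k$ and $\lambda$. Finally,
$$\Big(\frac{D_\lambda(q)}{1-\lambda q}\,s\Big)(L)=\eta\lambda\sum_{j=0}^{L-2}f_j\lambda^j.$$
The left side is a linear function of $x(L)$, with norm bounded by some $M'$ independent of $k$ and $\lambda$. By (7) and (9), condition 3 of Lemma 3 holds with $\delta=\eta\varrho^k/(4M')$. That lemma gives the claim. ∎

Table I compares the designs for scalar sensors.

**Table I. Local order and guarantees**

| Design | Coalitions served | Data used by a filter | Order | Error $\varepsilon_S$ |
|---|---|---|---|---|
| [1], [6], with exact fusion | satisfying (2) | $A,B,C_i$ | at most $n-m$ | $0$ |
| Theorem 1 | all admissible | $A,B,C$ | $(n-m)\binom{N-1}{m-1}$ | $0$ |
| Theorem 3 (Assumption 2) | all admissible | $A,B$ | $k(n-m)$ | at most $c\sqrt k\,\rho(\kappa_S)^k$ |

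## V. Examples

### A. One Unknown Input

Let $s(t+1)=u(t)$ and $x(t)=\operatorname{col}(s(t),s(t-1),s(t-2))$. Take
$$C_1=[1\ \ {-4}\ \ 4],\qquad C_2=[1\ \ 4\ \ 4].$$
The nodes have double invariant zeros at $2$ and $-2$, respectively. All these zeros are bad, so $\mathscr W_{g,1}^*=\mathscr W_{g,2}^*=\mathbb R^3$. Condition (2) fails, because both sensors annihilate $\operatorname{col}(4,0,-1)$.

Nevertheless, one stored sample per node recovers the state:
$$\begin{aligned}2s(t)&=y_1(t)+y_1(t-1)+y_2(t)-y_2(t-1),\\ 8s(t-1)&=y_2(t)-y_1(t),\\ 8s(t-2)&=y_2(t-1)-y_1(t-1).\end{aligned}$$
So for $m=1$, the locally designed filters of Corollary 1 serve strictly more coalitions than (2) allows.

### B. Two Unknown Inputs

Let $\operatorname{col}(w,v)(t+1)=u(t)$ and $x(t)=\operatorname{col}(w(t),v(t),v(t-1))$. For distinct $\lambda_2,\dots,\lambda_N\in(-1,1)$, take
$$y_1(t)=w(t),\qquad y_j(t)=v(t)-\lambda_jv(t-1)-w(t).$$
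The pair $\{1,j\}$ recovers $v$ from the stable recursion $v(t)=\lambda_jv(t-1)+y_1(t)+y_j(t)$. Here $Z_{\{1,j\}}=\lambda_j$ and $G_{\{1,j\},1}=1$, so the proof of Theorem 2 applies to node 1. This node needs $N-1$ states, one for each possible partner, although the plant has only three.

### C. Ten Unknown Inputs

Take any controllable plant with $n=20$ and $m=10$, and let $N=20$. Almost every $C\in\mathcal U$ is regular and invertible, so the full network satisfies (2). Serving all ten-node coalitions requires
$$10\binom{19}{9}=923{,}780$$
states at every node.

The cost comes entirely from coalitions with no spare sensor. By (R3), the polynomials $\Delta_T$ are pairwise coprime. For $|S|\ge11$, the matrix $R_S(q)$ therefore has full column rank at every $q\in\mathbb C$. The proof of Lemma 2 then works with $g=1$ and $b=\Delta_T$, so ten stored samples per node serve all these coalitions.

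## VI. Concluding Remarks

Under the joint geometric condition of [1], reconstruction can be exact with small local filters, whichever coalition forms. For controllable plants with scalar sensors, these properties extend to all admissible coalitions when there is one unknown input. With more inputs, exactness costs $(n-m)\binom{N-1}{m-1}$ states per node in the worst case. Under Assumption 2, a prescribed accuracy on coalitions of bounded condition number costs at most (6).

Three questions remain open here: the sharp order for vector-valued sensors, the sharp approximation rate for $m=1$ or odd $n-m$, and the corresponding bounds in continuous time.
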